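# MODE FLIPPING IN ADJOINT SAMPLING: VANISHING LOCATION ERRORS MOVE ALL OF THE MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adjoint Sampling (AS) has two known failure modes: the location of a narrow mode is unstable, and the weights of separated modes are almost frozen when their shapes and locations are exact. We ask what happens to the weights when the locations are only nearly exact. For modes of width $\sigma\to0$, we derive the limiting weight update in any dimension. A location error of order $\sigma^2$, which vanishes in total variation, changes the weights by order one in a single step. We then follow the exact nonlinear iteration on a two-mode Gaussian mixture. After a shift as small as any fixed power of $\sigma$, the weights stay frozen for only $O(\log\sigma^{-1}/\log\log\sigma^{-1})$ iterations. Almost all of the mass then jumps from one mode to the other at every iteration, for an unbounded number of iterations, while both modes retain the correct shape. Finally, we show that velocity damping in its stable range converts a location error into a weight error.

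## 1 INTRODUCTION

Sampling from an unnormalized multimodal density requires the correct shape for each mode and the correct allocation of probability among modes. Adjoint Sampling (Havens et al., 2025), built on Adjoint Matching (Domingo-Enrich et al., 2025), attempts both by repeatedly regressing the drift of a diffusion on target scores evaluated at its own samples.

Anonymous (2026) analyzes the two tasks separately. For a narrow Gaussian target, the mean error alternates in sign and grows. For a separated Gaussian mixture whose components are exactly right, the weights change by an exponentially small amount per step. This suggests that locations are fast variables and weights are slow ones. However, the second result assumes exact locations, which the first result shows to be unstable. **How accurate must the locations be for the weights to stay frozen, and what do the weights do once that accuracy is lost?**

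**Contributions.** We answer both questions for exact regression and exact density evolution.

- **A limiting law for the weight update.** The critical location error is $\sigma^2$, far below the mode width $\sigma$. At this scale, the new weights are the selection probabilities of an explicit diffusion. For two distant modes they are given by an incomplete beta function.
- **Mode flipping.** The instability destroys the weights before it visibly moves a mode. Successive iterates alternate between the two components of the target.
- **Conversion by damping.** Stable damping removes a location error of order $\sigma^2\log\sigma^{-1}$ and creates a weight error of order one in the process.

**Related work.** Three lines of work are closest. The first concerns the blindness of scores to mixing proportions (Wenliang & Kanagawa, 2021) and the slow weight correction of local samplers (McBride et al., 2026) and of AS (Anonymous, 2026). Dennehy et al. (2026) show that the diffusion score-matching loss does remain sensitive to the weights. Our question concerns the response of the weights to errors within modes.

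The second concerns stabilization of fixed-point samplers, through damping (Blessing et al., 2026) or, on discrete spaces, through tempering (He et al., 2026). Anonymous (2026) observes recurrent weight changes numerically and conjectures that the mean instability contributes to them. We know of no earlier proof of this interaction.

The third supplies our tools: the Föllmer (1985) drift, the target score identity (De Bortoli et al., 2024), the observation process of stochastic localization (Eldan, 2013), and Bismut's (1981) integration by parts. Early selection of a mode is familiar from diffusion models (Biroli et al., 2024). Our limiting diffusion is a stochastic replicator equation, and its scale-function calculation follows Fudenberg & Harris (1992).

## 2 BACKGROUND: THE EXACT ADJOINT SAMPLING ITERATION

Let $\pi$ be the target density and put $b(y)=y+\nabla\log\pi(y)$. For a control $u$, let $\mathbb P^u$ be the law of
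$$dX_t=u(X_t,t)\,dt+dW_t,\qquad X_0=0,\quad 0\le t\le1,$$
and let $p^u$ be the law of $X_1$. For a density $p$, the reciprocal law $\mathbb Q_p$ draws $X_1\sim p$ and joins it to the origin by a Brownian bridge. Define
$$U_p(x,t)=\mathbb E_{\mathbb Q_p}[b(X_1)\mid X_t=x],\qquad H_p(x,t)=\frac{\mathbb E_{\mathbb Q_p}[X_1\mid X_t=x]-x}{1-t}.$$
Here $U_p$ is the exact AS regression, and $H_p$ is the Föllmer drift, which satisfies $\mathbb P^{H_p}=\mathbb Q_p$. With damping $\eta\in(0,1]$, the iteration is
$$u_0=H_{p_0},\qquad u_{k+1}=(1-\eta)u_k+\eta U_{p_k},\qquad p_k=p^{u_k}.\tag{1}$$
Undamped AS has $\eta=1$.

Our main example is
$$\pi=(1-\varpi)\pi_-+\varpi\pi_+,\qquad \pi_j=\mathcal N(j\nu,\sigma^2),\quad j=\pm1,\tag{2}$$
with $\nu>0$ and $\varpi\in(0,1)$ fixed and $\sigma\downarrow0$. A scalar weight always refers to the right mode. We write $\Lambda=\log(1/\sigma^2)$. For a single Gaussian with the correct variance, the undamped mean-error multiplier is $1-\Lambda/(1-\sigma^2)$ (Anonymous, 2026, Thm. 3.3).

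## 3 THEORETICAL ANALYSIS

We state the results here and prove them in the appendices.

We begin with a single update, **to determine what moves the weights**. The dimension and the number of components are fixed but arbitrary. The target may depend on $\sigma$, and its score is assumed continuous with polynomial growth. Appendix A proves the next three statements.

**Theorem 3.1 (Limiting weight update).** *Let $p_0=\sum_jw_jq_j$ with fixed positive weights. Let $q_j=\mathcal N(m_j,S_j)$, where $S_j\to0$ and the $m_j$ converge to distinct points $\mu_j$ as $\sigma\downarrow0$. Suppose that*
$$\mathbb E_{q_j}|\nabla\log(\pi/q_j)|^2=O(1),\qquad \mathbb E_{q_j}\nabla\log\pi\to F_j.$$
*Let $Y_0=0$ and*
$$dY_s=\sum_jr_j\Big(\mu_j+\frac{\eta F_j}{1+s}\Big)ds+dB_s,\qquad r_j=\frac{w_je^{\mu_j\cdot Y_s-s|\mu_j|^2/2}}{\sum_iw_ie^{\mu_i\cdot Y_s-s|\mu_i|^2/2}}.\tag{3}$$
*Then $Y_s/s$ converges almost surely to one of the $\mu_j$. For fixed $\eta$, with $w_j'=\mathbb P\{Y_s/s\to\mu_j\}$,*
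$$\mathrm{TV}\Big(p_1,\sum_jw_j'q_j\Big)\to0.$$

The target enters only through the mean score $F_j$ on each component, which we call its *force*. For the target (2), displacing a component by $\delta$ produces the force $-\delta/\sigma^2$. This force acts from time zero, while trajectories are still choosing a mode.

For two modes at $\pm\nu$ and $\eta=1$, denote the new weight by $\Phi(w;F_-,F_+)$.

**Proposition 3.2 (Two modes).** *Let $w\in(0,1)$.*

*(a) The function $f\mapsto\Phi(w;f,f)$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The difference $\Phi(w;f,f)-w$ has the sign of $f$.*

*(b) If $f>0$ and $w\ne\frac12$, then $\Phi(w;f,-f)$ lies strictly between $w$ and $\frac12$.*

*(c) For fixed $\alpha,\beta>0$,*
$$\lim_{\nu\to\infty}\Phi\big(w;(1-\beta)\nu,(\alpha-1)\nu\big)=\frac{\int_0^wr^{\beta-1}(1-r)^{\alpha-1}\,dr}{\int_0^1r^{\beta-1}(1-r)^{\alpha-1}\,dr}.$$

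**Corollary 3.3 (Accurate initializations are lost in one step).** *Let $\eta=1$.*

*(a) For every $w'\in(0,1)$, some translate of the target (2), at total variation distance $O(\sigma)$ from it, is mapped to within $o(1)$ of $(1-w')\pi_-+w'\pi_+$.*

*(b) Let $\pi\propto\exp\{-(y^2-\nu^2)^2/(8\nu^2\sigma^2)+\zeta y\}$ with fixed $\zeta\ne0$. Let $p_0$ be its Laplace approximation, with components $\mathcal N(\pm\nu+\sigma^2\zeta,\sigma^2)$ and weights proportional to $e^{\pm\zeta\nu}$. Then $\mathrm{TV}(p_0,\pi)\to0$, but $\mathrm{TV}(p_1,\pi)$ has a positive limit.*

We next iterate the update, **to determine what the instability does to the weights**. The iterates are unrestricted densities and are never projected back onto Gaussian mixtures. Appendices B–D prove the remaining two theorems.

**Theorem 3.4 (Mode flipping).** *Take the target (2) and $\eta=1$. Fix $w\in(0,1)$ and $N\ge2$. Let $\sigma^N\le\delta\le\sigma^2$, let $\delta_\pm\in[\delta,N\delta]$, and set*
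$$p_0=(1-w)\mathcal N(-\nu+\delta_-,\sigma^2)+w\mathcal N(\nu+\delta_+,\sigma^2),\qquad k_*=\Big\lceil\frac{\log(\sigma^2/\delta)}{\log\Lambda}\Big\rceil.$$
*The following hold as $\sigma\downarrow0$, uniformly in the stated ranges of $k$.*

*(a) For $k<k_*$, $\ \mathrm{TV}(p_k,p_0)\to0$.*

*(b) For $k_*+2\le k\le k_*+\Lambda^{1/3}$ and some constant $c>0$,*
$$\mathrm{TV}\big(p_k,\mathcal N((-1)^k\nu,\sigma^2)\big)\to0,\qquad p_k\{y:(-1)^ky<0\}\le\exp(-c\Lambda^{k-k_*-1}).$$

*(c) For $k\le k_*+\Lambda^{1/3}$ and $j=\pm1$, the law $p_k$ conditioned on $jy>0$ is within $\sigma^{1-o(1)}$ of $\pi_j$ in total variation.*

In particular, $p_0$ may be the target itself shifted by $\sigma^{100}$. During the flipping phase, a mode whose weight is smaller than every power of $\sigma$ regains almost all of the mass in one step. Neither the onset time nor the alternation depends on the target weight $\varpi$. By (c), both modes are almost perfectly fitted throughout. The exponentially slow update of Anonymous (2026, Thm. 3.8) assumes exact locations, so there is no contradiction, but its time scale does not survive these polynomially small shifts.

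The proof rests on an exact identity for the score of the next iterate. It shows that each step multiplies the forces by approximately $-\Lambda$, even in a mode of tiny weight. A large force $F$ drives the log-odds of the modes to size at most $O(F\log F)$. The next force has size $\Lambda F$ and the opposite sign, so it overturns them.

Finally, we introduce damping, **to determine whether stabilizing the locations protects the weights**. The damped single-Gaussian multiplier is $1-\eta\Lambda/(1-\sigma^2)$, so the natural stable choice is $\eta=\eta_0/\Lambda$ with $0<\eta_0<2$.

**Theorem 3.5 (Damping converts location error into weight error).** *Take the target (2), and fix $\eta_0\in(0,2)$ and $f\ne0$. Let $\eta=\eta_0/\Lambda$, and let $p_0$ be the target translated by $\delta=-f\sigma^2\Lambda$. For each fixed $k$, put $g_k=f[1-(1-\eta_0)^k]$. As $\sigma\downarrow0$,*
$$\mathbb E_{p_k}[X\mid jX>0]=j\nu+(1-\eta_0)^k\delta+o(\delta),\qquad p_k\{y>0\}\to\Phi(\varpi;g_k,g_k).$$

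The initial error is $O(\sigma\Lambda)$ in total variation. As $k$ grows in these limiting formulas, the location error disappears and the weight tends to $\Phi(\varpi;f,f)\ne\varpi$. This value does not depend on $\eta_0$.

**Generalizability.** The iteration acts coordinatewise on product laws. Theorems 3.4 and 3.5 therefore hold in every dimension for isotropic two-mode mixtures displaced along the axis joining the modes.

## 4 COMPARISON WITH REPORTED NUMERICS

We ran no simulations. Anonymous (2026) reports switching between bimodal and unimodal iterates in a Fokker–Planck computation (Fig. 12(d) there). Its neural experiments show the loss of a basin (Fig. 6) and an approximate period-two alternation (Fig. 4). Theorem 3.4 proves that behavior of this kind occurs without approximation error. The comparison is qualitative, because those experiments use other initial laws and the Gaussian ones have $\Lambda\approx3$.

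## 5 DISCUSSION

The weights produced by AS are almost insensitive to the target weights, yet they respond with gain of order $\sigma^{-2}$ to location errors. A warm start can therefore be accurate in total variation and still be lost in one step. The mean target score on each mode is the relevant diagnostic, and it can be computed from gradients that AS already evaluates.

The iteration results cover finite windows. We do not describe the dynamics after the displacement becomes comparable to $\sigma$, or the damped dynamics as $k\to\infty$ at fixed $\sigma$. Displacements of opposite signs are treated for one step only.

## A THE ONE-STEP WEIGHT UPDATE

### A.1 Proof of Theorem 3.1

Let $J$ be the component from which $X_1$ is drawn. Given $J=j$ and $X_t=x$, the density of $X_1$ is proportional to $q_j(y)\exp\{|y|^2/2-|y-x|^2/(2(1-t))\}$. Its score has mean zero, which gives
$$U_{p_0}=H_{p_0}+v,\qquad v(x,t)=\mathbb E[\nabla\log(\pi/q_J)(X_1)\mid X_t=x].$$
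Under $\mathbb Q_{p_0}$, the process $W=X-\int H_{p_0}\,dt$ is a Brownian motion in the filtration of $X$. Girsanov's theorem, localized to balls, gives $\mathbb P^{u_1}=\mathcal E_\sigma\mathbb Q_{p_0}$ on nonexploding paths, where
$$\log\mathcal E_\sigma=\eta\int_0^1v\cdot dW-\frac{\eta^2}2\int_0^1|v|^2dt.$$
The convergence below also shows that any mass lost to explosion tends to zero.

Realize all these laws on one space, using $J$, a standard Gaussian $G$, and a Brownian motion $B'$, all independent. With $s=t/(1-t)$, set
$$X_1=m_J+S_J^{1/2}G,\qquad Y^\sigma_s=X_t/(1-t)=sX_1+B'_s.$$
Then $dW=[dB'+(X_1-M)\,ds]/(1+s)$, where $M=\mathbb E[X_1\mid Y_s^\sigma]$.

Conditioning on $Y_s^\sigma=z$ tilts the law of $X_1$ by $e^{y\cdot z-s|y|^2/2}$. The $L^2(q_j)$ distance between this factor and its value at $\mu_j$ tends to zero, locally uniformly in $(z,s)$. By Cauchy–Schwarz, $v\to\sum_jr_jF_j$ and $M\to\sum_jr_j\mu_j$, locally uniformly in $(z,s)$.

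Hence the part of $\log\mathcal E_\sigma$ with $s\le S$ converges in probability, for each $S$. Since $\mathbb E|v|^2=O(1)$, the remaining part has $L^1$ norm $O(S^{-1/2})$ uniformly in $\sigma$. Thus $\mathcal E_\sigma\to\mathcal E_0$ in probability, where $\mathcal E_0$ is the Girsanov density that adds the drift $\eta\sum_jr_jF_j/(1+s)$ to $Y_s=s\mu_J+B'_s$, in the filtration of $Y$.

Novikov's criterion gives $\mathbb E\mathcal E_0=1$. Since $\mathbb E\mathcal E_\sigma\le1$, Scheffé's lemma gives convergence in $L^1$. Under the measure with density $\mathcal E_0$, the process $Y$ solves (3) and $Y_s/s\to\mu_J$. Because $\mathcal E_0$ depends only on $(J,B')$, the variable $G$ remains standard Gaussian and independent of $J$. So $X_1$ has law $\sum_jw_j'q_j$ under this measure. ∎

### A.2 Proof of Proposition 3.2

Write $r=r_+$, $L=\log(r/(1-r))$, and $v=rF_++(1-r)F_-$. Itô's formula gives
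$$dL=2\nu\Big[\nu(2r-1)+\frac v{1+s}\Big]ds+2\nu\,dB,\qquad \Phi-w=2\nu\int_0^\infty\frac{\mathbb E[r(1-r)v]}{1+s}\,ds.\tag{4}$$

(a) The sign follows from (4). The Girsanov and Pinsker bounds show that $\Phi(w;f,f)$ is $\frac12$-Lipschitz in $f$. As $f\to\infty$, we have $L_1\to\infty$ in probability, and the drift of $L$ is at least $\nu^2$ wherever $r\ge3/4$. Hence $\Phi\to1$. The other limit is symmetric.

(b) Suppose $w>1/2$. The drift is odd in $L$, so paths that have hit zero contribute nothing to the expectation of an odd function of $L_s$. Since $v=-f(2r-1)$, (4) gives $\Phi<w$. The same symmetry gives $\Phi=\frac12+\frac12\mathbb P\{L\text{ never hits }0\}$. This probability is positive because the law of $Y$ is equivalent to that of $s\mu_J+B'_s$.

(c) In the time $\tau=4\nu^2s$, the process $L$ has unit noise. Its drift is a convex combination of $r-\frac12$ and $\frac12[\alpha r-\beta(1-r)]$, and converges to the latter uniformly on bounded time intervals. Both drifts point outward and are bounded away from zero for large $|L|$. The probability of returning to zero from a high level is therefore small uniformly in $\nu$, so the selection probabilities converge.

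The limiting diffusion has scale density $r^\beta(1-r)^\alpha$ with respect to $dL=dr/(r(1-r))$. Its probability of tending to $+\infty$ is the stated ratio. ∎

### A.3 Proof of Corollary 3.3

For (a), translate by $-\sigma^2f$. Then $(\log(\pi/q_j))'\to f$ in $L^2(q_j)$, and Theorem 3.1 and Proposition 3.2(a) apply.

For (b), Laplace's method gives $\mathrm{TV}(p_0,\pi)\to0$. At $y=j\nu+z$,
$$(\log(\pi/q_j))'=-\frac{3jz^2}{2\nu\sigma^2}-\frac{z^3}{2\nu^2\sigma^2}.$$
Thus Theorem 3.1 applies with $F_j=-3j/(2\nu)$, and Proposition 3.2(b) finishes the proof. ∎

## B CONTROLS GENERATED BY TILTED MIXTURES

From now on the target is (2) and $\sigma$ is sufficiently small. We construct a class of densities that AS preserves up to a very small error. Put
$$R=\sigma^{-1/20},\qquad T=R^5,\qquad \psi(t)=1-t+\sigma^2t,\qquad \theta=t/\psi.$$
Then $0\le\theta\le\sigma^{-2}$, $\ dt=\psi^2d\theta$, and $1/\psi=1+(1-\sigma^2)\theta$. Positive constants $c,C$ are independent of $\sigma$. The symbol $\epsilon_\sigma$ denotes any bound of the form $Ce^{-cR^4}$.

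We use the inequality
$$\mathrm{TV}(\mathbb P^u,\mathbb P^{u'})\le\tfrac12\sqrt\tau+\mathbb P^u\Big\{\int_0^1|u-u'|^2dt>\tau\Big\}.\tag{5}$$
It follows from the Girsanov and Pinsker bounds after stopping when the integral exceeds $\tau$.

### B.1 Exact Form of the Control

A *tilted mixture of type $(\ell,I)$* is a density $q=w_-q_-+w_+q_+$ with $\log(w_+/w_-)=\ell$. Its components are probability densities $q_j=\pi_je^{-\phi_j}$, where $\phi_j$ is Lipschitz and $\phi_j'$ takes values in the compact interval $I$. Write $\|I\|=\max_{a\in I}|a|$, and write $|I|$ for the length of $I$. If $\sigma\|I\|\le1$, normalization of $q_j$ implies
$$|\phi_j(y)|\le\|I\|(|y-j\nu|+C\sigma),\qquad \mathrm{TV}(q_j,\pi_j)\le C\sigma\|I\|.\tag{6}$$
Call $q$ *admissible* if $|\ell|,\|I\|\le R^{1/4}$.

Let $b_j(y)=y-(y-j\nu)/\sigma^2$. Under $\mathbb Q_q$, conditionally on $X_t=x$, let $r_j$ be the probability that $J=j$, and define
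$$L=\log(r_+/r_-),\qquad v=\mathbb E\,\phi_J'(X_1)\in I,\qquad \widetilde U_q=\mathbb E\,b_J(X_1).$$

**Lemma B.1.** *For admissible $q$ and $z=x/\psi$,*
$$\widetilde U_q=H_q+v=\frac{\nu\tanh(L/2)-(1-\sigma^2)x+(\psi-\sigma^2)v}{\psi},\tag{7}$$
$$|L-\ell-2\nu z|\le1+\sigma(|z|+\theta),\tag{8}$$
$$\partial_x\widetilde U_q=-\frac{1-\sigma^2}{\psi}+e,\qquad \psi|e|\le\sigma|I|+Cr_+r_-(1+\theta+|I|).\tag{9}$$

*Proof.* Given also $J=j$, the law of $X_1$ is $\mathcal N(\bar m_j,V)$ tilted by $e^{-\phi_j}$, where
$$\bar m_j=j\nu+\sigma^2(z-j\nu\theta),\qquad V=\sigma^2(1-t)/\psi\le\sigma^2.$$
By integration by parts, its mean is $M_j=\bar m_j-Vv_j$, where $v_j$ is the conditional mean of $\phi_j'$. Substituting into $b_j(M_j)$ and $(M_j-x)/(1-t)$ gives (7).

Without the tilts, $L=\ell+2\nu z$. The tilt changes the log-likelihood of component $j$ by $\log\mathbb E_{\mathcal N(\bar m_j,V)}e^{-\phi_j}$. By (6), this has absolute value at most $\|I\|(|\bar m_j-j\nu|+C\sigma)$, which gives (8).

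Differentiating a conditional mean in $x$ gives its covariance with $X_1$, divided by $1-t$. The conditional variance therefore satisfies $V_j=V[1-\mathrm{Cov}_j(\phi_j',X_1)]$. The covariance is at most $|I|\sqrt{V_j}/2$ in absolute value, so $V_j\le4V$ and $|V_j/V-1|\le\sigma|I|$. Now (9) follows from
$$\partial_xb_j(M_j)=-\frac{1-\sigma^2}{\psi}\frac{V_j}V,\qquad \partial_xr_+=r_+r_-\frac{2\nu-\sigma^2(v_+-v_-)}\psi,$$
and $|b_+(M_+)-b_-(M_-)|\le2\nu/\psi+|I|$. ∎

The control $\widetilde U_q$ is thus Lipschitz in $x$, uniformly in $t$ for fixed $\sigma$. It extends continuously to $t=1$ with value $\tilde b=\sum_jw_jq_jb_j/q$. By (8) and the explicit form of $b$,
$$|\tilde b-b_j|+|b-b_j|\le e^{-c/\sigma^2}\ \text{ for } jy\ge\nu/2,\qquad |\tilde b-b|\le2\nu/\sigma^2\ \text{ everywhere}.\tag{10}$$
Since $\widetilde U_q(X_t,t)$ is a $\mathbb Q_q$-martingale and is smooth for $t<1$,
$$\partial_t\widetilde U_q+H_q\,\partial_x\widetilde U_q+\tfrac12\partial_x^2\widetilde U_q=0.\tag{11}$$

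### B.2 Commitment to a Mode

A *model control* has the form
$$u=\sum_{i=1}^n\lambda_i\widetilde U_{q^i}-\kappa,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad\lambda_1\ge\tfrac34,\quad|\kappa|\le R^{1/4},$$
where $n$ is fixed and $q^i$ is admissible of type $(\ell_i,I_i)$. Theorem 3.4 needs only $n=1$ and $\kappa=0$. Write $H_i,L_i,v_i,e_i$ for the quantities associated with $q^i$, and set
$$\bar I=\sum_i\lambda_iI_i-\kappa,\quad \bar v=\sum_i\lambda_iv_i-\kappa\in\bar I,\quad F=\|\bar I\|,\quad K=1+\max_i|\ell_i|+F\log(2+F).$$
Probabilities in the rest of this appendix and in Appendix C refer to $\mathbb P^u$. By (7), the process $Z_\theta=X_t/\psi(t)$ satisfies
$$dZ=\Big[\nu\sum_i\lambda_i\tanh(L_i/2)+a\Big]d\theta+dB,\qquad a=\psi\bar v-\sigma^2\sum_i\lambda_iv_i.\tag{12}$$
Here $B$ is a Brownian motion in the clock $\theta$, and $X_1=\sigma^2Z_{\sigma^{-2}}$. Also $|a|\le2F/(1+\theta)+\sigma^2R^{1/4}$.

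Put $\widehat Z=Z+\ell_1/(2\nu)$. By (8), there is a constant $z_0$ such that $j\tanh(L_1/2)\ge0.9$ whenever $j\widehat Z\ge z_0(1+\sigma\theta)$. Consequently,
$$j\widehat Z\ge z_0(1+\sigma\theta)\quad\Longrightarrow\quad j\nu\sum_i\lambda_i\tanh(L_i/2)\ge0.4\nu.\tag{13}$$

**Lemma B.2.** *There are constants $\gamma,C_1>0$ such that the following hold for $C_1K\le S\le T$.*

*(a) $|Z_S-B_S|\le CS$.*

*(b) $\mathbb P\{|Z_S|<2\gamma S\}\le Ce^{-cS}$.*

*(c) On $\{jZ_S\ge2\gamma S\}$, conditionally on the past, $jZ_\theta\ge\gamma\theta$ for all $\theta\ge S$ with probability at least $1-e^{-cS}$.*

*(d) If $\theta\ge C_1K$ and $jZ_\theta\ge\gamma\theta$, then $jL_i\ge\nu\gamma\theta$ for every $i$.*

*Proof.* Part (a) follows by integrating (12), since
$$F\log(1+S)\le F\log(2+F)+\frac{F(1+S)}{2+F}\le K+S.\tag{14}$$

For (b), take $C_1$ large enough that $|a|\le0.1\nu$ for $\theta\ge S/2$. On $[S/2,S]$, the drift has absolute value at most $2\nu$. It points outward with size at least $0.3\nu$ when $|\widehat Z|\ge z_1:=2z_0$. Define
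$$g(z)=\begin{cases}e^{4\nu z}-1,&0\le z\le z_1,\\ g(z_1)e^{-0.3\nu(z-z_1)},&z>z_1,\end{cases}\qquad \Psi(z)=\int_{|z|}^\infty g.$$
The function $\Psi$ is $C^1$, piecewise $C^2$, and comparable to $e^{-0.3\nu|z|}$. The drift of $\Psi(\widehat Z)$ is at most $-2\nu$ for $|\widehat Z|<z_1$ and at most $-\frac12(0.3\nu)^2\Psi$ outside. Hence $\mathbb E\Psi(\widehat Z_S)\le Ce^{-c_0S}$, with $c_0$ depending only on $\nu$.

Choose $\gamma=\min\{\nu/10,c_0/(2\nu)\}$, and enlarge $C_1$ so that $|\ell_1|/(2\nu)\le\gamma S$. Markov's inequality gives (b).

After a further enlargement of $C_1$, the cone $\{\theta\ge C_1K,\ jZ\ge\gamma\theta\}$ lies in the region (13), and (8) gives (d). Inside this cone, $jZ_\theta-\gamma\theta$ has drift at least $0.2\nu$. Starting from a value at least $\gamma S$, it reaches zero with probability at most $e^{-0.4\nu\gamma S}$. This proves (c). ∎

Let $G_j=\{2\gamma T\le jZ_T\le C_2T\}$, with $C_2$ large. Then
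$$\mathbb P(G_-\cup G_+)\ge1-\epsilon_\sigma,\qquad \mathbb P(G_j)\ge e^{-CK}.\tag{15}$$
The first bound follows from (a) and (b). For the second, take $S=C_1K$. Part (a) and a Gaussian lower bound give $\mathbb P\{jZ_S\ge2\gamma S\}\ge e^{-CK}$. Now apply (c) and the first bound, noting that $K\le R$.

Define $\varrho_\theta=e^{-\nu\gamma\theta}$ if $\theta\ge C_1K$ and $|Z_\theta|\ge\gamma\theta$, and $\varrho_\theta=1$ otherwise. By (d), $\varrho$ bounds $r_+r_-$ for each $q^i$, and it bounds the difference between the values of $r_+$ for any two of them. By (b) and (c),
$$\mathbb E\varrho_\theta\le Ce^{-c\min(\theta,T)}\qquad(\theta\ge C_1K).\tag{16}$$
By (7),
$$\psi|u-H_i-\bar v|\le(1-\lambda_i)\big(2\nu\varrho+2\sigma^2R^{1/4}\big).\tag{17}$$

### B.3 The Endpoint Forgets the Early Path

Let $\mathcal W_j=[j\nu-\sigma R,j\nu+\sigma R]$.

**Lemma B.3.** *On $G_j$, the conditional law $P_T$ of $X_1$, given the past up to $\theta=T$, satisfies*
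$$\tfrac13\pi_j(A)-\epsilon_\sigma\le P_T(A)\le3\pi_j(A)+\epsilon_\sigma\qquad\text{for all Borel }A\subset\mathcal W_j.$$
*Moreover, $P_T(\mathcal W_j^c)\le e^{-R^2/3}$ and $P_T(\mathcal W_{-j})\le\epsilon_\sigma$.*

*Proof.* Replace the drift by $j\nu$ after the first exit, following time $T$, from $\{jZ\ge\gamma\theta\}$. By Lemma B.2(c), this changes the law by at most $\epsilon_\sigma$. By part (d), the squared difference between the modified drift and $j\nu$ has integral at most
$$C\big(e^{-cT}+F^2/T+\sigma^2R^{1/2}\big)\le R^{-4}.$$
By the exponential martingale inequality, the Girsanov density relative to Brownian motion with drift $j\nu$ lies in $[\frac12,2]$ outside an event of probability $\epsilon_\sigma$ under either law.

Under the Brownian law, $X_1\sim\mathcal N(j\nu+O(\sigma^2T),\sigma^2(1-\sigma^2T))$. On $\mathcal W_j$, the ratio of this density to $\pi_j$ is $e^{O(\sigma TR)}\to1$. This and Gaussian tail bounds give all the claims. ∎

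## C PROPAGATION OF THE SCORE ERROR

**Lemma C.1 (Score identity).** *Let $u$ be a model control, let $t_1\in[0,1)$, and put $h(t)=(t-t_1)/(1-t_1)$. The density $p=p^u$ is locally absolutely continuous, and*
$$-p'(y)=\big(y-u(y,1)+\mathbb E[\Theta\mid X_1=y]\big)p(y),$$
*where*
$$\Theta=\frac{t_1X_1-X_{t_1}}{1-t_1}+\int_{t_1}^1h\sum_i\lambda_i(u-H_i)\,\partial_x\widetilde U_{q^i}\,dt.$$

*Proof.* Shift the path by a small multiple of $h$ on $[t_1,1]$, apply Girsanov's theorem, and differentiate in the size of the shift. This is justified because $\partial_xu$ is bounded. It gives Bismut's formula
$$\mathbb E\,g'(X_1)=\mathbb E\Big[g(X_1)\int_{t_1}^1(h'-h\,\partial_xu)\,dW\Big],\qquad g\in C_c^\infty.$$
By (11) and Itô's formula,
$$d(hu-h'X)=h\sum_i\lambda_i(u-H_i)\,\partial_x\widetilde U_{q^i}\,dt-(h'-h\,\partial_xu)\,dW.$$
The stochastic integral therefore equals $X_1-u(X_1,1)+\Theta$. This identifies the weak derivative of $p$. ∎

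**Proposition C.2.** *For a model control $u$, the law $p^u$ is within $e^{-R^2/4}$ in total variation of a tilted mixture of type $(\ell',I')$, where*
$$|\ell'|\le CK,\qquad I'=\kappa-\Lambda\bar I+[-C\Delta,C\Delta],\qquad \Delta=K.$$
*In the* small case*, where $n=1$, $\kappa=0$, $F\le1$ and $\ell_1=O(1)$, one may take $\Delta=F$.*

*Proof.* **Step 1: a pathwise bound.** Use Lemma C.1 with $\theta_1=\theta(t_1)=C_3K$, where $C_3\ge C_1$ is chosen below. In the small case use $\theta_1=0$. Since $\sum_i\lambda_i(u-H_i)=\bar v$, (9) splits $\Theta$ into three terms:
$$\Theta_0=-(1-\sigma^2)\int_{t_1}^1\frac{h\bar v}\psi\,dt,\qquad \Theta_1=\frac{\theta_1X_1-Z_{\theta_1}}{1-\sigma^2\theta_1},\qquad \Theta_2=\int_{t_1}^1h\sum_i\lambda_i(u-H_i)e_i\,dt.$$

We have $(1-\sigma^2)\int_{t_1}^1dt/\psi=\Lambda+\log\psi(t_1)$ and $0\le(1-\sigma^2)\int_{t_1}^1(1-h)\,dt/\psi\le1$. With (14), this gives
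$$\operatorname{dist}(\Theta_0,-\Lambda\bar I)\le F[1+\log(1+\theta_1)]\le C\Delta.$$

In the small case $\Theta_1=0$. Otherwise, for $X_1\in\mathcal W_j$, Lemma B.2(a) gives $|\Theta_1|\le CK+2(|B_{\theta_1}|-\theta_1)_+$.

For $\Theta_2$, use (9), (17), $\sum_i\lambda_i|I_i|\le2F$ and $dt=\psi^2d\theta$. The terms without $\varrho$ contribute at most $C\sigma F(\Lambda F+R^{1/4})\le F$. Hence
$$|\Theta_2|\le F+C(1+F)^2\int_{\theta_1}^{\sigma^{-2}}(1+\theta)\varrho_\theta\,d\theta.$$
In the small case $u-H_1=\bar v$, so $(1+F)^2$ can be replaced by $F$. By (16), the contribution from $\theta>T$ has expectation at most $\epsilon_\sigma$.

Define a variable depending only on the path up to $T$:
$$\Xi=(|B_{\theta_1}|-\theta_1)_++(1+F)^2\int_{\theta_1}^T(1+\theta)\varrho_\theta\,d\theta.$$
In the general case $\mathbb E\Xi\le CK^2e^{-c\theta_1}$. By (15), a large enough $C_3$ gives
$$\mathbb E\Xi\le C\min_j\mathbb P(G_j).\tag{18}$$
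In the small case (18) holds because $K$ is bounded. In both cases, on $\{X_1\in\mathcal W_j\}$,
$$\operatorname{dist}(\Theta,-\Lambda\bar I)\le C\Delta(1+\Xi)+\Xi',\qquad \Xi'\ge0,\quad\mathbb E\Xi'\le\epsilon_\sigma.\tag{19}$$

**Step 2: conditioning on the endpoint.** The second moment of $\Xi$ is at most polynomial in $1/\sigma$. Thus (15), Lemma B.3 and (18) give, for Borel $A\subset\mathcal W_j$,
$$\mathbb E[\Xi;X_1\in A]\le3\pi_j(A)\,\mathbb E\Xi+\epsilon_\sigma\le C\pi_j(A)\mathbb P(G_j)+\epsilon_\sigma\le Cp(A)+\epsilon_\sigma.$$
The constant is uniform even when mode $j$ has very small weight.

Set $\xi_j(y)=b_j(y)-u(y,1)+\mathbb E[\Theta\mid X_1=y]$. Lemma C.1 says that $(p/\pi_j)'=-\xi_j\,p/\pi_j$. By (10), $b_j-u(\cdot,1)$ is within $\epsilon_\sigma$ of $\kappa$ on $\mathcal W_j$. Jensen's inequality and (19) now give
$$\int_A\operatorname{dist}(\xi_j,\kappa-\Lambda\bar I)\,p\le C\Delta\,p(A)+\epsilon_\sigma.$$
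Take $A$ to be the set where the distance exceeds $C\Delta$, and use this $C$ to define $I'$. Then
$$\int_{\mathcal W_j}\operatorname{dist}(\xi_j,I')\,p\le\epsilon_\sigma.\tag{20}$$

**Step 3: reconstruction.** Let $\hat\phi_j'$ be the nearest point of $I'$ to $\xi_j$, and normalize $\hat q_j=\pi_je^{-\hat\phi_j}$. Since $\|I'\|\le R$, (6) gives $\hat q_j\ge e^{-R^2}$ on $\mathcal W_j$ and $\hat q_j(\mathcal W_j^c)\le e^{-R^2/3}$.

We have $(p/\hat q_j)'=(\hat\phi_j'-\xi_j)p/\hat q_j$. By (20), the oscillation of $p/\hat q_j$ on $\mathcal W_j$ is at most $e^{R^2}\epsilon_\sigma$. Give $\hat q_j$ a weight proportional to $p(\mathcal W_j)$. By (15) and Lemma B.3, the resulting mixture is within $Ce^{-R^2/3}$ of $p$, and both weights are at least $e^{-CK}$. ∎

## D THE EXACT ITERATION

### D.1 Comparison with Model Controls

We first check that (1) is well defined. Suppose $p$ has sub-Gaussian tails, and let $M_p(x,t)=\mathbb E_{\mathbb Q_p}[X_1\mid X_t=x]$. This function is smooth for $t<1$ and increasing in $x$. Conditioning tilts $p$ by a decreasing function of $|y-x/t|$, so
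$$|M_p(x,t)-x/t|\le\int|y-x/t|\,p(y)\,dy.$$
Also $|U_p+(\sigma^{-2}-1)M_p|\le\nu/\sigma^2$. Thus $U_p$ is locally bounded up to $t=1$, and
$$\operatorname{sgn}(x)\,U_p(x,t)\le\sigma^{-2}\Big(\nu+\int|y|\,p\Big).$$

By (7), $\operatorname{sgn}(x)H_{p_0}\le C\sigma^{-2}$ for our initial laws. A bound $\operatorname{sgn}(x)u\le A$ implies $|X_t|\le A+2\sup|W|$, as one sees from the last zero of $X$ before $t$. By induction, every $p_k$ exists, has a density and sub-Gaussian tails, and has second moment at most $(C\sigma^{-2})^{2k+2}$. For $k\le\Lambda$, this is at most $e^{\Lambda^3}$.

**Lemma D.1.** *Let $u$ be a model control and let $R\le D\le R^2$. Obtain $\hat u$ by replacing some of the $\widetilde U_{q^i}$ by $U_{p^i}$. Suppose each $p^i$ is a sub-Gaussian density with second moment at most $e^{\Lambda^3}$ and $\mathrm{TV}(p^i,q^i)\le e^{-D}$. Then $\mathrm{TV}(p^u,p^{\hat u})\le e^{-c_*D}$ for a constant $c_*\in(0,1)$.*

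*Proof.* Fix $i$, omit it from $p$ and $q$, and put $g=p/q$. Under $\mathbb Q_q$, let $M^1_t$ and $M^2_t$ be the conditional expectations of $(gb-\tilde b)(X_1)$ and $g(X_1)-1$ given the path up to $t$. Bayes' rule gives
$$U_p-\widetilde U_q=\frac{M^1-\widetilde U_qM^2}{1+M^2}.$$
By Cauchy–Schwarz and (10), the martingales $M^1$, $M^2$ and $\widetilde U_q$ have $L^1$ norms at most $e^{-D/3}$, $2e^{-D}$ and $C\sigma^{-2}$, respectively. By Doob's inequality, outside an event $A_i$ of $\mathbb Q_q$-probability at most $e^{-D/7}$, they are bounded at all times by $e^{-D/6}$, $e^{-D/2}$ and $e^{D/4}$. Outside $A_i$, therefore, $\sup_t|U_p-\widetilde U_q|\le e^{-D/7}$.

Take $S=c'D$. By Lemma B.2, (17) and $F^2\le4R^{1/2}$, we have $\int|u-H_i|^2dt\le CS$ outside an event of $\mathbb P^u$-probability $Ce^{-cS}$. Girsanov's theorem and Cauchy–Schwarz give
$$\mathbb P^u(A_i)\le Ce^{-cS}+e^{CS/2}\,\mathbb Q_q(A_i)^{1/2}.$$
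Choose $c'$ small, sum over $i$, and apply (5). ∎

In both proofs below, we start from $q^{(0)}=p_0$ and use Proposition C.2 to construct tilted mixtures $q^{(k)}$ of type $(\ell_k,I_k)$. Put $D_k=(c_*/2)^kR^2/5$. For $k=o(\Lambda)$ we have $D_k\ge R$. As long as the mixtures are admissible, Lemma D.1 and induction give
$$\mathrm{TV}(p_k,q^{(k)})\le e^{-D_k}\le e^{-R}.\tag{21}$$

### D.2 Proof of Theorem 3.4

Construct $q^{(k+1)}$ from the model control $\widetilde U_{q^{(k)}}$. All indices under consideration are $O(\Lambda/\log\Lambda)$. Write $I_k=(-1)^{k+1}[\underline F_k,F_k]$. Then $\underline F_0=\delta/\sigma^2$, $F_0=N\underline F_0$, and
$$\underline F_{k+1}=\Lambda\underline F_k-C\Delta_k,\qquad F_{k+1}=\Lambda F_k+C\Delta_k,\qquad |\ell_{k+1}|\le CK_k.\tag{22}$$
By (5) and (7), $\mathrm{TV}(q^{(k+1)},q^{(k)})\le F_k/2+e^{-R^2/4}$. Since $F_{k+1}\ge\Lambda F_k$,
$$\mathrm{TV}(q^{(k)},p_0)\le F_k/\Lambda+ke^{-R^2/4}.\tag{23}$$

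**Growth of the forces.** Let $k_1$ be the first index with $F_k>1$. For $k<k_1$, (23) gives $\ell_k=\ell_0+o(1)$. The small case therefore applies, with $\Delta_k=F_k$. It follows that $F_k=(1+o(1))\Lambda^kF_0$ for $k\le k_1$, that $k_1=k_*+O(1)$, and that $\ell_{k_1}=O(1)$.

For $k\ge k_1$, take $\Delta_k=K_k$. We have
$$K_{k+1}\le1+CK_k+F_{k+1}\log(2+F_{k+1}).$$
Together with $F_{k+1}\ge\Lambda F_k$, this gives $K_k\le C'F_k\log(2+F_k)$ by induction. Hence $F_{k+1}\le F_k[\Lambda+C\log(2+F_k)]$. A second induction gives, for $k_1\le k\le k_*+\Lambda^{1/3}$,
$$F_k\le C(2\Lambda)^{k-k_1+1},\qquad \log(2+F_k)\le C\Lambda^{1/3}\log\Lambda.$$
Thus $F_k$ and $|\ell_k|$ are at most $\sigma^{-o(1)}$, and admissibility holds at every stage. Moreover,
$$\sum_k\frac{\Delta_k}{\Lambda F_k}\le\frac{k_1}\Lambda+C\Lambda^{-1/3}\log\Lambda\to0.$$
Since $\underline F_k+F_k=\Lambda^k(\underline F_0+F_0)$, we obtain uniformly
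$$F_k=(1+o(1))\Lambda^kF_0,\qquad \underline F_k=(1+o(1))\Lambda^k\underline F_0.\tag{24}$$

**Parts (a) and (c).** For $k<k_*$, (24) gives $F_k=O(1)$, so (21) and (23) prove (a). Both weights of $q^{(k)}$ are at least $\frac12e^{-R^{1/4}}$, which is much larger than the error in (21). Conditioning on a half-line and using (6) proves (c).

**Part (b).** Let $k\ge k_*+1$ and $j=(-1)^{k+1}$. Then $\underline F_k\ge\frac12\Lambda^{k-k_*}$, while
$$|\ell_k|\le CK_{k-1}\le C\big(1+F_k\Lambda^{-2/3}\log\Lambda\big)=o(\underline F_k).$$
In (12), we now have $ja=(\psi-\sigma^2)jv\ge0$ at all times, and $ja\ge\underline F_k/3$ for $\theta\le1$. Hence
$$j\widehat Z_1\ge\underline F_k/3-\nu-|\ell_k|/(2\nu)-|B_1|\ge\underline F_k/4$$
outside an event of probability $e^{-c\underline F_k}$.

By (13), the process $j\widehat Z_\theta-z_0(1+\sigma\theta)$ has drift at least $0.3\nu$ while it is positive. It subsequently reaches zero with probability at most $e^{-c\underline F_k}$. If it stays positive, then $jX_1>0$, because $z_0/\sigma>|\ell_k|/(2\nu)$. By Lemma D.1 and (21),
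$$p_{k+1}\{jy<0\}\le2e^{-c\underline F_k}+e^{-c_*R}\le\exp(-c'\Lambda^{k-k_*}).$$
Combining this with (c) proves (b). ∎

### D.3 Proof of Theorem 3.5

Here $I_0=\{f\Lambda\}$ and $H_{p_0}=\widetilde U_{q^{(0)}}-f\Lambda$. Unrolling (1) leads to the model control
$$\tilde u_k=(1-\eta)^k\big(\widetilde U_{q^{(0)}}-f\Lambda\big)+\sum_{i<k}\eta(1-\eta)^{k-1-i}\,\widetilde U_{q^{(i)}}.$$
Its first weight $(1-\eta)^k$ tends to one. We construct $q^{(k)}$ from it. Replacing the terms in the sum by $U_{p_i}$ recovers $u_k$, so (21) applies.

Suppose inductively that $\ell_i=O(1)$ and $I_i/\Lambda\to\{(1-\eta_0)^if\}$ for $i<k$. For $\tilde u_k$,
$$\kappa/\Lambda\to f,\qquad \bar I=\sum_{i<k}\eta(1-\eta)^{k-1-i}I_i\to\{g_k\},\qquad K=O(1).$$
Proposition C.2 gives $\ell_k=O(1)$ and $I_k/\Lambda\to\{f-g_k\}=\{(1-\eta_0)^kf\}$, completing the induction.

The mean of a tilted component is $j\nu-\sigma^2\mathbb E\phi_j'$. By (21), the second-moment bound and Cauchy–Schwarz, the half-line means of $p_k$ differ from the component means of $q^{(k)}$ by $O(e^{-R/3})$. This proves the claim about locations.

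For the weights, (16) and (17), applied to the first term of $\tilde u_k$, give
$$\mathbb E_{\mathbb P^{\tilde u_k}}\int_0^1|\tilde u_k-H_{p_0}-g_k|^2\,dt\to0.$$
By (5), the terminal laws of $\tilde u_k$ and $H_{p_0}+g_k$ differ by $o(1)$ in total variation. The latter control is the undamped AS update of $p_0$ for the auxiliary target proportional to $p_0(y)e^{g_ky}$. Both of its forces tend to $g_k$, so Theorem 3.1 gives the limiting weight $\Phi(\varpi;g_k,g_k)$. ∎
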